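# Under the Prior, the Average Query Has O(S^{3/4}) Threshold Points, and the Exponent Is Sharp

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that may ask an operator for the reward of a state can price the question exactly once it knows the policy change threshold points, the responses at which its optimal policy changes. Choosing a question means doing this for every state, so the cost is governed by $T_{avg}$, the number of threshold points averaged over all queries. We ask how large $T_{avg}$ can be when the rewards are drawn from the agent's own uniform prior. In an MDP with $S$ states, a single query can have $\Omega(S)$ threshold points in expectation. We prove that most queries cannot: every acyclic MDP with at most two actions and two successors per state has $E[T_{avg}]=O(S^{3/4})$, and some have $E[T_{avg}]=\Omega(S^{3/4})$. The same sharp exponent governs how many optimal actions change when one randomly chosen reward is redrawn.

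## 2 Background and Related Work

Consider a finite acyclic Markov Decision Process (MDP) with $S$ states, transition function $T$ and discount $\gamma\in(0,1]$. Entering state $s$ pays $x_s$. Including this payment, the optimal value satisfies

$$V(s)=x_s+\gamma\max_a\sum_{s'}T(s,a,s')V(s'),\tag{2.1}$$

with $V(s)=x_s$ at terminal states. Actions with the same transition probabilities are regarded as one action.

### 2.1 Prior Work Summary

#### 2.1.1 Query Evaluation

Expected Myopic Gain [2] scores a query about state $q$ by integrating, over responses $o=x_q$, the improvement obtained by replanning. The report [1] observes that the integrand is linear between threshold points and uses this to evaluate it exactly. Related algorithms list all policies that are optimal somewhere in a region of rewards, in time that depends on their number [3, 4].

Theorem 3.2 of [1] asserts that a query has at most as many threshold points as ancestor states, and hence that $T_{avg}\le(S+1)/2$. Its argument lets each ancestor switch only once. This can fail for particular rewards (section 3.4), so we do not use that theorem.

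#### 2.1.2 Counting Under Random Inputs

The closest result we know is due to Hanin and Rolnick [5]. For ReLU networks with bounded gradients and bias densities, they show that the expected number of breakpoints per unit length of a line is at most linear in the number of neurons. Their argument carries over to MDPs and gives our Theorem 3.1. Polynomial bounds under random perturbation are also known for bicriteria integer problems [6] and shadows of linear programs [7].

Each of these results treats one parametric line at a time. Since one query can have $\Omega(S)$ threshold points, no bound that holds for every query can be sublinear. To our knowledge, no sublinear bound on the average was known. Average sensitivity has been studied for dynamic programs [8], but there the aim is to design stable approximate solutions. Our bound concerns the exact optimum.

#### 2.1.3 Borrowed Techniques

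Our upper bound integrates by parts along an adapted perturbation, an idea of Bismut [9]. It is close in spirit to the influence bound for monotone decision trees [10] and to perturbation arguments in first-passage percolation [11]. The use of the logarithmic mean with Markov chains is familiar from [12]. Our lower bound uses the standard sawtooth construction for deep networks [13].

## 3 Threshold Points Under the Prior

We keep the six assumptions of [1]: A) queries concern the reward for entering a state, B) responses are exact, C) the MDP is acyclic, D) the reward range is known, here $[0,1]$, E) each state has at most two successors, and F) each state has at most two actions. We add that G) the rewards $x_s$ are independent and uniform on $[0,1]$. The transitions are arbitrary, but are fixed before the rewards are drawn.

For a query $q$, let $T_q$ be the number of points at which the optimal policy changes as $x_q$ sweeps $(0,1)$ with the other rewards held fixed. Let $Z_q$ be the number of states whose optimal action changes when $x_q$ is redrawn independently. Write $T_{avg}$ and $Z_{avg}$ for the averages over $q$.

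Below, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $e_t$ for a unit row or column vector, as needed.

### 3.1 Introducing Tie Surfaces

Number the states so that every transition leads to a smaller number. Call $(u,v)$, with $u>v$, a *decision pair* if $u$ and $v$ are the successors of a state with two actions. Its *gap* is $g=wV$, where $w$ is the row vector $e_u-e_v$. Such a state takes the action more likely to reach $u$ when $g>0$, and the other action when $g<0$. By equation 2.1,

$$g=x_u+(\text{a function of }x_1,\dots,x_{u-1}).\tag{3.1}$$

Thus almost surely no gap vanishes, and the optimal policy is unique.

Let $P$ be $\gamma$ times its transition matrix. Then $P$ is strictly lower triangular and substochastic, and row $t$ depends only on $x_1,\dots,x_{t-1}$. We have $V=Gx$, where $G=(I-P)^{-1}$. The entries of $G$ lie in $[0,1]$ because no state is entered twice.

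The signs of the gaps divide the reward cube into convex polytopes, which we call *cells*. On a cell, $P$ is constant and $g$ has gradient

$$\nu=wG.$$

The set $\{g=0\}$ is the *tie surface* of the pair. Two different pairs have linearly independent vectors $w$, and $G$ is invertible, so their tie surfaces meet in codimension at least two. Almost every point of a tie surface therefore separates two cells that differ only in the sign of $g$. Marking these cells by that sign, we have

$$P^+-P^-=kw,\tag{3.2}$$

where $k$ is a *nonnegative* column vector supported on states greater than $u$. In particular, rows $1,\dots,u$ of $P$ agree on the two sides, and so does $\nu$.

Give the tie surface the measure $d\sigma=d(\text{area})/\|\nu\|_2$.

**Lemma 3.1:** (a) As $x_q$ sweeps $(0,1)$, the expected number of zeros of $g$ is $\int|\nu_q|\,d\sigma$. (b) If $F\ge0$ does not depend on $x_u$, then $\int F\,d\sigma\le E[F]$. In particular, $\sigma$ has mass at most 1.

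**Proof:** The surface is a finite union of flat pieces. Projection along axis $q$ multiplies the area of a piece by $|\nu_q|/\|\nu\|_2$, and the projected area is the probability that the sweep meets that piece. This proves (a). By equation 3.1, $\nu_u=1$ and projection along axis $u$ is injective. This proves (b). ∎

A state can change its action only when its gap vanishes. Hence

$$\max\big(E[T_q],E[Z_q]\big)\le\sum_s\int|\nu_q|\,d\sigma,\tag{3.3}$$

where $s$ runs over the states with two actions, and $\nu,\sigma$ belong to the successors of $s$.

### 3.2 The linear bound holds in expectation for each query

**Theorem 3.1:** With assumptions A–G, if $q$ has $N$ ancestors then $E[T_q]\le N$. If every path has at most $D$ states, then $E[T_{avg}]\le2D$.

**Proof:** In equation 3.3, $|\nu_q|=|G_{uq}-G_{vq}|\le1$, and $\nu_q=0$ unless $s$ is an ancestor of $q$. Each row of $G$ sums to at most $D$, so $\|\nu\|_1\le2D$. Both claims follow because $\sigma$ has mass at most 1. ∎

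The first bound has the right order. Take terminal states $a,b$ and $\ell$ states that we call *readers*. Reader $i$ chooses between moving to $u_i$ and moving to $v_i$, which lead to $a$ and $b$ respectively. A binary tree of $\ell-1$ fair coin flips leads from the start state to the readers.

For the query $a$, reader $i$ switches at $o=x_b+x_{v_i}-x_{u_i}$. These points are almost surely distinct, and each lies in $(0,1)$ with probability $2/3$. So $E[T_a]=2\ell/3=(S-1)/6$.

### 3.3 The average query has O(S^{3/4}) threshold points

**Theorem 3.2:** With assumptions A–G,

$$E[T_{avg}]\le CS^{3/4}\qquad\text{and}\qquad E[Z_{avg}]\le CS^{3/4}.$$

**Proof:** By equation 3.3, it suffices to fix one decision pair $(u,v)$ and show

$$\int\|\nu\|_1\,d\sigma\le CS^{3/4}.\tag{3.4}$$

Add a state $n=S+1$ with its own uniform reward, which chooses between undiscounted moves to $u$ and to $v$. The left side of equation 3.4 is unchanged, section 3.1 still applies, and now $k_n=1$ for the fixed pair.

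The plan is to perturb, for each state $y$, the rewards along the routes to $y$. Lemma 3.2 shows that, summed over $y$, every policy change responds with the same sign. Lemma 3.3 shows that the total response is small. Lemma 3.4 deals with rewards near 0 or 1, which leave little room for a perturbation.

Let $0<\lambda\le n^{-2/3}$, and define

$$\chi_t=x_t(1-x_t),\quad X=\operatorname{diag}(\chi_t),\quad Q=I+\lambda X,\quad R=(Q-P)^{-1},\quad \Pi=\lambda RX.$$

Row $t$ of $\Pi$ describes where a walk from $t$ stops, if it follows $P$ and stops at each state $s$ with probability $\lambda\chi_s/(1+\lambda\chi_s)$.

The expansion $R=\sum_j(Q^{-1}P)^jQ^{-1}$ gives $0\le R\le G$ and $R_{tt}\ge4/5$. Since $(Q-P)\mathbf 1\ge\lambda X\mathbf 1$, the matrix $\Pi$ is substochastic. Consequently all entries of $\Pi$ and $\Pi^2$ lie in $[0,\lambda/4]$.

Define the row vectors

$$\beta=(1/n,\dots,1/n),\qquad\alpha=e_n+\beta,\qquad m=(\alpha\Pi+\beta)R.$$

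The vector $\alpha\Pi+\beta$ is nonnegative and has mass at most 3, so

$$\frac4{5n}\le m_y\le3,\qquad\sum_y\lambda\chi_ym_y\le3,\qquad mP\le mQ.\tag{3.5}$$

On the tie surface of any decision pair, define

$$\zeta=w\Pi R,\qquad\bar m_y=\int_0^1(m_y^+)^\theta(m_y^-)^{1-\theta}d\theta,\qquad\mathcal E=\sum_y\frac{\lambda\chi_y\zeta_y^2}{\bar m_y}.$$

By triangularity, $wR$, $w\Pi$ and $\zeta$ agree on the two sides and vanish on states above the pair. The number $\bar m_y$ is the logarithmic mean of $m_y^+$ and $m_y^-$. It is at most their arithmetic mean, and

$$\log m_y^+-\log m_y^-=(m_y^+-m_y^-)/\bar m_y.$$

**Lemma 3.2:** Almost everywhere on the tie surface of any decision pair,

$$\sum_y\lambda\chi_y\zeta_y\,(\log m_y^+-\log m_y^-)\ \ge\ (\alpha R^+k)\,\mathcal E\ \ge\ 0.$$

**Proof:** Equation 3.2 gives $R^+-R^-=R^+k\,wR$. Therefore

$$m^+-m^-=\alpha(\Pi^+-\Pi^-)R^-+(\alpha\Pi^++\beta)(R^+-R^-)=(\alpha R^+k)\,\zeta+(m^+k)\,wR.$$

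Put $f_y=\zeta_y/\bar m_y$. The sum in the lemma equals

$$(\alpha R^+k)\,\mathcal E+(m^+k)\sum_y(w\Pi)_yf_y.$$

Both coefficients are nonnegative, so it remains to show that the last sum is nonnegative.

Let $P^\circ$ be $P$ with the rows of all states above the pair set to zero. This matrix is the same on both sides, and $w\Pi=\zeta(Q-P^\circ)$. Equation 3.5 gives $m^\pm P^\circ\le m^\pm Q$. Hölder's inequality, applied for each $\theta$, then gives $\bar mP^\circ\le\bar mQ$. Using $f_tf_y\le(f_t^2+f_y^2)/2$,

$$\sum_y(\zeta P^\circ)_yf_y=\sum_{t,y}\bar m_tP^\circ_{ty}f_tf_y\le\frac12\sum_t\bar m_tf_t^2+\frac12\sum_yQ_{yy}\bar m_yf_y^2\le\sum_y(\zeta Q)_yf_y.$$

Thus $\sum_y(w\Pi)_yf_y\ge0$. ∎

**Lemma 3.3:** For the fixed pair,

$$\int\mathcal E\,d\sigma\le C\lambda^2n^{3/2}\min\{1,(\lambda n)^{-1/4}\}.$$

**Proof:** For each state $y$, define a vector field on the reward cube by

$$\xi^y=(I-P)\Pi^2e_y=\lambda X(\Pi-\Pi^2)e_y.$$

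The two expressions agree because $(Q-P)\Pi=\lambda X$. Both $\xi^y$ and $\log m_y$ are smooth on each closed cell. Derivatives below are taken within cells, and we write $M_y=\operatorname{div}\xi^y$.

The second expression shows that $\xi^y_t=0$ when $x_t\in\{0,1\}$, so no flux leaves the cube. The first shows that on either side of a tie surface,

$$\nabla g\cdot\xi^y=wG(I-P)\Pi^2e_y=(w\Pi^2)_y=\lambda\chi_y\zeta_y.$$

Apply the divergence theorem to $(\log m_y)\xi^y$ on every cell and add the results:

$$\sum_{\text{pairs}}\int\lambda\chi_y\zeta_y(\log m_y^+-\log m_y^-)\,d\sigma=-E[\xi^y\cdot\nabla\log m_y]-E[M_y\log m_y].$$

Now sum over $y$. By Lemma 3.2, we may discard every pair except the fixed one. For that pair $\alpha R^+k\ge R^+_{nn}k_n\ge4/5$, so

$$\frac45\int\mathcal E\,d\sigma\le\sum_yE|\xi^y\cdot\nabla\log m_y|+\sum_yE|M_y\log m_y|.\tag{3.6}$$

*The first sum.* Expanding $R$ over paths writes $m_y$ as a sum of nonnegative terms. Within a cell, each term is a constant, times at most one factor $\chi_s$, times $\prod_t(1+\lambda\chi_t)^{-j_t}$ with $0\le j_t\le2$. Since $|\chi_t'|\le1$ and $\chi_t\le1/4$,

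$$\sum_t\chi_t|\partial_tm_y|\le(1+\lambda n/2)\,m_y.$$

Also $|\xi^y_t|\le\lambda^2\chi_t/4$ and $\lambda n\le n^{1/3}$. The first sum is therefore at most $\lambda^2n^{4/3}$. This is within the claimed bound, because $n^{3/2}\min\{1,(\lambda n)^{-1/4}\}\ge n^{17/12}$.

*The second sum.* The component $\xi_t^y$ depends only on $x_1,\dots,x_t$. Given the earlier rewards, it is smooth in $x_t$ and vanishes at both endpoints. Hence $M_y=\sum_t\partial_t\xi^y_t$ is a sum of martingale differences.

We bound $|\partial_t\xi_t^y|$ by a number $B_t$ determined by $x_1,\dots,x_{t-1}$. Write $\rho=\lambda\chi_t$.

- For $t<y$ we have $\xi^y_t=0$, so take $B_t=0$.
- For $t=y$ we have $\xi^y_t=\rho^2/(1+\rho)^2$, so take $B_t=\lambda^2/2$.
- For $t>y$, put $a=(P\Pi)_{ty}$ and $b=(P\Pi^2)_{ty}$, which depend only on earlier rewards. Then $(1+\rho)\Pi_{ty}=a$ and $(1+\rho)(\Pi^2)_{ty}=b+\rho\Pi_{ty}$. It follows that $\xi^y_t=a\rho/(1+\rho)^2-b\rho/(1+\rho)$, so take $B_t=\lambda(a+b)$.

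In the last case, $a+b\le\lambda/2$ and $a+b\le\frac54(\Pi+\Pi^2)_{ty}$. Since $\alpha\ge\beta$, we also have $\sum_t(\Pi+\Pi^2)_{ty}\le n\lambda\chi_ym_y$. Together these give

$$\sum_tB_t^2\le\lambda^4n\,\eta_y,\qquad\text{where }\eta_y=\chi_ym_y+\frac1{4n}.$$

In particular, $E[M_y^2]\le\lambda^4nE[\eta_y]$.

For $\tau>0$, stop the martingale just before the running sum of the $B_t^2$ would exceed $\lambda^4n\tau$. This is a stopping time because $B_t$ is known in advance. The stopped martingale has second moment at most $\lambda^4n\tau$, and it equals $M_y$ whenever $\eta_y\le\tau$. Therefore

$$E\big[|M_y|\,\mathbf 1_{\eta_y\le\tau}\big]\le\lambda^2\sqrt n\,\min(\tau,E[\eta_y])^{1/2}\le\lambda^2\sqrt n\,(\tau E[\eta_y])^{1/4}.$$

Equation 3.5 gives $\eta_y\le\min(1,m_y)$ and $m_y\le3$, so

$$|\log m_y|\le\log3+\int_0^1\mathbf 1_{\eta_y\le\tau}\,\frac{d\tau}\tau.$$

Integrating the previous bound yields $E|M_y\log m_y|\le6\lambda^2\sqrt n\,E[\eta_y]^{1/4}$.

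Finally, $\sum_y\eta_y\le\min(n,4/\lambda)$ by equation 3.5. By concavity, the second sum in equation 3.6 is at most $6\lambda^2n^{3/2}\min\{1,4/(\lambda n)\}^{1/4}$. ∎

Call a state *extreme* if its reward lies outside $[1/8,7/8]$. Every other state has $\chi_t>1/10$. Let $\omega_t$ be the largest number of states on a path from $t$, under any actions, whose states after the first are all extreme. Put $W=\sum_{t\le u}\omega_t^{16}$.

**Lemma 3.4:** For the fixed pair, $\int W\,d\sigma\le Cn$ and

$$\|\nu\|_1\le\omega_u+\omega_v+10\sum_{t\le u}\omega_t\chi_t|\nu_t|.$$

**Proof:** At most $2^j$ paths of $j$ steps leave $t$, and each state is extreme with probability $1/4$. Hence $\Pr(\omega_t>j)\le2^{-j}$ and $E[W]\le Cn$. As $W$ does not depend on $x_u$, Lemma 3.1(b) gives the first claim.

Let $H$ be the diagonal indicator matrix of the extreme states. From $\nu=w+\nu P$ we get $\nu=\nu(I-H)+wH+\nu PH$, and so

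$$\nu=\big(\nu(I-H)+wH\big)\sum_{j\ge0}(PH)^j.$$

Row $t$ of the last matrix sums to at most $\omega_t$. This gives the second claim. ∎

We can now finish Theorem 3.2 by integrating over $\lambda$. We have $dR/d\lambda=-RXR$, and $R=G$ at $\lambda=0$. With $\lambda_0=n^{-2/3}$, it follows that

$$\chi_y\nu_y=\frac{(w\Pi)_y\big|_{\lambda=\lambda_0}}{\lambda_0}+\int_0^{\lambda_0}\lambda\chi_y\zeta_y\,\frac{d\lambda}{\lambda^2}.$$

Substitute this into Lemma 3.4. Since $\|w\Pi\|_1\le2$ and $\omega_t\le W^{1/16}$ for $t\le u$,

$$\|\nu\|_1\le Cn^{2/3}W^{1/16}+10\int_0^{\lambda_0}\sum_{y\le u}\omega_y\lambda\chi_y|\zeta_y|\,\frac{d\lambda}{\lambda^2}.\tag{3.7}$$

Because $\sigma$ has mass at most 1, we have $\int W^pd\sigma\le(Cn)^p$ for $0<p\le1$. The first term of equation 3.7 thus has $\sigma$-integral at most $Cn^{2/3+1/16}\le Cn^{3/4}$.

For the second term, put $h_y=\lambda\chi_y\bar m_y$. Equation 3.5 gives $h_y\le\lambda$ and $\sum_yh_y\le3$. By Hölder's inequality,

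$$\sum_{y\le u}h_y\omega_y^2\le3^{7/8}(\lambda W)^{1/8}.$$

The Cauchy–Schwarz inequality and Lemma 3.3 now give

$$\int\sum_{y\le u}\omega_y\lambda\chi_y|\zeta_y|\,d\sigma\le\Big(\int\mathcal E\,d\sigma\Big)^{1/2}\Big(\int\sum_{y\le u}h_y\omega_y^2\,d\sigma\Big)^{1/2}\le C\lambda n^{3/4}\min\{(\lambda n)^{1/16},(\lambda n)^{-1/16}\}.$$

Since $\int_0^\infty\min(\tau^{1/16},\tau^{-1/16})\,d\tau/\tau=32$, the second term of equation 3.7 also contributes at most $Cn^{3/4}$. This proves equation 3.4 and the theorem. ∎

### 3.4 The exponent 3/4 cannot be lowered

**Theorem 3.3:** For all sufficiently large $S$, there is an MDP with $S$ states and $\gamma=1$ that satisfies assumptions A–G and has

$$E[T_{avg}]\ge cS^{3/4}\qquad\text{and}\qquad E[Z_{avg}]\ge cS^{3/4}.$$

**Proof:** Let $\ell=\lfloor S/9\rfloor$. Let $J$ be the largest integer with $4^J\le\sqrt\ell/16$, so that $2^J>\ell^{1/4}/8$. Put $p_j=3/(4^{j+1}-1)$. Then $p_0=1$ and

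$$(1-p_j)\,p_{j-1}=4p_j.\tag{3.8}$$

Take four disjoint chains of $\ell$ states each, beginning at $a_0$, $b_0$, $r^+$ and $r^-$. For $j=1,\dots,J$, add four states:

- $a_j'$ chooses between moving to $a_{j-1}$ and moving to $b_{j-1}$.
- $b_j'$ moves to $a_{j-1}$ or $b_{j-1}$ with probability $1/2$ each.
- $a_j$ moves to $r^-$ with probability $p_j$, and otherwise to $a_j'$.
- $b_j$ moves to $r^+$ with probability $p_j$, and otherwise to $b_j'$.

Attach $\ell$ readers and their tree as in section 3.2, with $a_J,b_J$ in place of $a,b$. This uses $8\ell+4J-1\le S$ states. Place any remaining states on a chain leading into the tree.

Write $\Delta=V(r^+)-V(r^-)$ and $d_j=V(a_j)-V(b_j)$. Equation 2.1 gives

$$d_j=\frac{1-p_j}2\,|d_{j-1}|-p_j\Delta+\varepsilon_j,\tag{3.9}$$

where $\varepsilon_j=x_{a_j}-x_{b_j}+(1-p_j)(x_{a_j'}-x_{b_j'})$ lies in $[-2,2]$. Reader $i$ acts according to the sign of $g_i=d_J+x_{u_i}-x_{v_i}$.

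By the central limit theorem, $\sqrt\ell\le\Delta\le2\sqrt\ell$ with probability at least $c$. Fix all rewards outside the chains of $a_0$ and $b_0$, and suppose this event holds. Then $p_J\Delta\ge12$. Each $g_i$ is now a piecewise linear, 1-Lipschitz function of $d_0$ with no flat piece.

*Each $g_i$ has many zeros.* Let $\bar d_j$ follow equation 3.9 with every $\varepsilon_j=0$, starting from $\bar d_0=d_0$. Each step is $\frac12$-Lipschitz, so $|d_j-\bar d_j|\le4$ and $|g_i-\bar d_J|\le5$.

By equation 3.8, noiseless step $j$ sends $\pm p_{j-1}\Delta$ to $p_j\Delta$, and sends $0$ to $-p_j\Delta$. By induction, $\bar d_J$ alternates between $p_J\Delta$ and $-p_J\Delta$ at $2^J+1$ points of $[-\Delta,\Delta]$. So $g_i$ has at least $2^J$ zeros in that interval.

*The zeros are separated.* A kink of $g_i$ requires $d_j=0$ for some $j<J$. There $|\bar d_j|\le4$, so $\bar d_J$ is within 2 of $\pm p_J\Delta$, and $|g_i|\ge5$. Hence every zero is a sign change. A kink lies between any two zeros, so they are at least 10 apart.

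*Many queries cross the zeros.* Let $q$ be any state on the chain of $a_0$, and write $d_0=x_q+Y$. Up to a shift, $Y$ is a sum of $2\ell-1$ independent uniform variables, and its mean is $-1/2$.

The local limit theorem says that the density of a standardized sum of independent uniform variables converges uniformly to the normal density [14, section XV.5]. For large $\ell$, the density of $Y$ is therefore at least $c/\sqrt\ell$ on $[-3\sqrt\ell,3\sqrt\ell]$.

Let $x_q'$ be the redrawn reward. For a zero $z\in[-\Delta,\Delta]$ of $g_i$, consider the event that $Y\in(z-\frac23,z-\frac13)$, one of $x_q,x_q'$ is below $\frac13$, and the other is above $\frac23$. This event has probability at least $c/\sqrt\ell$. On it, the redraw moves $d_0$ across $z$ and across no other zero, so reader $i$ changes its action.

The events for different zeros are disjoint. The expected number of readers that change is thus at least

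$$c\,\ell\,2^J/\sqrt\ell\ \ge\ c\,\ell^{3/4}.$$

The offsets $x_{u_i}-x_{v_i}$ are almost surely distinct, so different readers switch at different responses. The number of readers that change is therefore a lower bound for both $Z_q$ and $T_q$. There are $\ell\ge S/10$ such queries $q$, which proves the theorem. ∎

The same folding shows why Theorem 3.1 needs an expectation. Take chains of length one, one reader and any $J$. Set $x_{b_0}=x_{r^+}=1/2$, query $a_0$, and set all other rewards to zero. Then $g_1=\bar d_J$, which gives $2^J$ threshold points with only $O(J)$ ancestors.

## 4 Comparing threshold and sampling methods for selecting a query

The comparison in [1] counts policy computations. The threshold method uses $T_q+1$ policies for query $q$, while sampling uses a fixed number $K$. The linear estimate of $T_{avg}$ suggests that sampling can become cheaper once $S$ is about $2K$.

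Under assumption G, the threshold method uses at most

$$1+\min\{2D,\ CS^{3/4}\}$$

policies per query in expectation. Sampling can therefore be cheaper in this count only when $S=\Omega(K^{4/3})$, and Theorem 3.3 shows that this order is correct.

We have not optimized $C$, so that statement is asymptotic. The depth bound is explicit. For $K=500$, the value used in [1], the threshold method needs fewer policies in expectation whenever $D\le249$, however many states there are.

## 5 Conclusion

When rewards follow the uniform prior, the ancestor bound of [1] holds in expectation and has the right order for an individual query. The linear bound on the average over queries is too large by a factor of order $S^{1/4}$: the largest possible value of $E[T_{avg}]$ is $\Theta(S^{3/4})$. The same is true of the expected number of optimal actions changed by redrawing a random reward.

The saving comes from optimality, through the sign of $k$ in equation 3.2. Every switch moves probability toward the better successor, so the contributions of different ties to one global identity cannot cancel.

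## 6 Future Work

Assumption G describes an agent whose other rewards have been drawn and revealed. It does not cover an agent that holds many rewards at a common prior mean, where exact ties can persist. That case, and other priors, remain open.

Our upper bound uses acyclicity both to bound $G$ and to form a martingale. We do not know the right order for MDPs with cycles. We have also not determined the best bound as a joint function of $S$ and $D$.

## 7 References

[1] Project report on policy change threshold points and Expected Myopic Gain. Source manuscript; title and authors not given.

[2] Maxim, Durfee, and Singh. Selecting operator queries using expected myopic gain. 2009, as cited in [1].

[3] K. Regan and C. Boutilier. Robust policy computation in reward-uncertain MDPs using nondominated policies. *AAAI*, 2010.

[4] E. Oh and K.-E. Kim. A geometric traversal algorithm for reward-uncertain MDPs. *UAI*, 2011.

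[5] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

[6] R. Beier, H. Röglin, and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007.

[7] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[8] S. Kumabe and Y. Yoshida. Average sensitivity of dynamic programming. *SODA*, 2022.

[9] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1981.

[10] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

[11] B. Dembin, D. Elboim, and R. Peled. Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation. *Geometric and Functional Analysis*, 2024.

[12] J. Maas. Gradient flows of the entropy for finite Markov chains. *Journal of Functional Analysis*, 2011.

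[13] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
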